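# Inductive Inference of Context-free Languages — A Proof through Empty Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yokomori's algorithm A₁ searches for a context-free expression by refining hypotheses that are too specific and discarding those that are merely too general. We give a short proof of his theorem that A₁, with its refinement rules taken in their printed order, identifies every context-free language in the limit from any admissible presentation of positive and negative examples. The proof reaches a correct hypothesis through expressions that all denote the empty language. It needs neither the monotonicity of refinement, nor a shortest refinement chain, nor witness strings. The required characterization of context-free languages, due to Gruska, is also proved.

## 1. Introduction

An inference device identifies a language *in the limit* if, as it reads more and more examples, its guesses settle on one correct description. Gold [Go67] showed that, given positive and negative examples, this can be done by running through a list of all hypotheses. Shapiro [Sh81] and Laird [La86] studied devices that instead obtain new hypotheses by refining refuted ones. Such a device never visits some parts of the hypothesis space, so one must prove that it does not lose every correct hypothesis.

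Yokomori [Yo86, Yo87] gave a device of this kind, Algorithm A₁, for the context-free expressions of Gruska [Gr71]. Its correctness is the main theorem of [Yo86] (Theorem 3.3). The proof there first shows by structural induction that refinement is *monotone*, that is, it never shrinks the language. It then takes a shortest refinement chain to the target, deduces that the earlier members denote proper subsets of the target, and chooses a witness string for each of them.

These steps become unnecessary with a different chain. Refinement starts from the symbol φ, which both marks an unfinished place and denotes the empty language. If E denotes the target, we build E next to a spare φ, which we rewrite last:

$$\phi\phi\ \to\ \cdots\ \to\ E\phi\ \to\ E\varepsilon .$$

Every member but the last denotes the empty language, so none of them is ever too general. The same observation shows that the algorithm never runs out of hypotheses and that it eventually introduces every auxiliary symbol. Both points are left implicit in [Yo86].

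Section 2 fixes the inference model. Section 3 treats the expressions, the algorithm and the theorem. Section 4 compares the proof with earlier work.

## 2. Formal Framework

Hypotheses and examples are expressions, defined in Section 3.1. The language denoted by E is written |E|. In particular, a string w is an expression with |w| = {w}.

**Definition 2.1** (after [La86], [Yo86])

(i) A *presentation* of a language L is an infinite sequence of signed expressions, called *examples*. An example e has the sign + if |e| ⊆ L, and the sign − otherwise.

(ii) Relative to a set of examples, a hypothesis H is *too specific* if |e| ⊈ |H| for some +e in the set. It is *too general* if |e| ⊆ |H| for some −e in the set. If it is neither, it is *correct* for the set.

(iii) A presentation of L is *admissible* if every hypothesis that is correct for all its examples denotes L.

(iv) An algorithm *identifies L in the limit* from a presentation if it outputs a hypothesis after each example, and from some point on always outputs the same H, with |H| = L.

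**Note.** A presentation that is admissible in the sense of [Yo86, Definition 3.5] satisfies (iii). The standard instance lists all strings, over terminal and auxiliary symbols, with their signs. For string examples the tests in (ii) are decidable, by the remark after Lemma 3.1. For other examples they are answered by the inclusion oracle ASK of Laird's framework.

## 3. Inference of Context-free Languages

### 3.1 Context-free Expressions

Fix a finite terminal alphabet T and auxiliary symbols σ₁, σ₂, … outside T. Put Δₖ = {σ₁, …, σₖ}.

**Definition 3.1** ([Gr71])

The *σ-iteration* $M^\sigma$ of a language M consists of the σ-free strings obtainable from σ by repeatedly replacing an occurrence of σ with a string of M.

(In [Yo86] all occurrences of σ are replaced in parallel rounds. This gives the same σ-free strings, since different occurrences are rewritten independently.)

**Definition 3.2** ([Gr71])

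The set Ωₖ and the languages denoted by its members are defined inductively.

(i) φ ∈ Ωₖ, with |φ| = ∅.

(ii) Each a ∈ T ∪ Δₖ ∪ {ε} is in Ωₖ, with |a| = {a}.

(iii) If E, F ∈ Ωₖ and σ ∈ Δₖ, then EF, (E+F) and $(E)^\sigma$ are in Ωₖ. They denote |E||F|, |E| ∪ |F| and $|E|^\sigma$, respectively.

A *context-free expression* is a member of some Ωₖ, k ≥ 1.

**Lemma 3.1** ([Gr71])

*Every context-free language over T is denoted by a context-free expression.*

*Proof.* Let G = (N, T, P, S) be a context-free grammar, with its nonterminals named so that N = Δₖ. For V ⊆ N, a *V-tree* is a finite derivation tree in which a node is rewritten if and only if its label is in V. For X ∈ N ∪ T, let L(X,V) be the set of yields of V-trees with root X. Since L(G) = L(S,N), it suffices to show that each L(X,V) is denoted by a member of Ωₖ. We use induction on the size of V.

If X ∉ V, then L(X,V) = {X}. This covers V = ∅. If X ∈ V, put W = V − {X}. Call a tree a *piece* if it consists of a production for X at the root, with a W-tree at each child. The yields of the pieces form the language

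$$M=\bigcup_{X\to Y_1\cdots Y_m\in P} L(Y_1,W)\cdots L(Y_m,W).$$

By induction, M is denoted by some F ∈ Ωₖ. (An empty union is written φ and an empty product ε.)

Cutting a V-tree with root X at its other nodes labelled X splits it into pieces. Conversely, starting from X and grafting pieces onto unrewritten X-leaves until none remains gives a V-tree. On yields, a graft replaces an occurrence of X with a string of M. Hence $L(X,V)=M^X=|(F)^X|$. □

**Remark.** In the other direction, a grammar for |E| can be computed from E. Atoms, sums and products are handled by the usual constructions. For $(F)^\sigma$, take a grammar for |F| and replace the terminal σ in all right sides with the start symbol. Since membership is decidable for context-free grammars [HU69], so is the test w ∈ |E|.

### 3.2 The Algorithm and Its Correctness

**Definition 3.3** ([Yo86])

For E ∈ Ωₖ, write E →ₖ E′ if E′ results from rewriting one occurrence of φ in E by one of these rules:

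1. φ → φφ
2. φ → a (a ∈ T ∪ Δₖ ∪ {ε})
3. φ → $(\phi)^\sigma$ (σ ∈ Δₖ)
4. φ → (φ+φ)

Let δₖ(E) be the finite list of all such E′, in the order of the rules.

The further rules (5)–(7) of [Yo86] say that rewriting may take place inside an expression, and are absorbed in this definition. Of the order, we use only that rule 1 comes first.

The algorithm keeps a first-in first-out queue Q of *entries* [H,(i,k)]. The *label* (i,k) records that H was obtained from φ by i steps of →ₖ. The operation next(Q) removes and returns the front entry. The following is the procedure of [Yo86], with its repeated branches merged.

**Algorithm A₁**

```
Q ← the list δ_1(φ), labelled (1,1)
EXAMPLES ← ∅
X ← next(Q)                       {X is always written [H,(i,k)]}
do forever:
    add the next example to EXAMPLES
    while H is not correct for EXAMPLES:           {X is "rejected"}
        if H is too specific:                      {X is "expanded"}
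            if k = 1, i ≥ 2 and X is the first entry labelled (i,1):
                append δ_i(φ), labelled (1,i), to Q
            append δ_k(H), labelled (i+1,k), to Q
        X ← next(Q)
    output H
```

**Theorem 3.1** ([Yo86, Theorem 3.3])

*Algorithm A₁ identifies every context-free language L over T in the limit from every admissible presentation of L.*

*Proof.* An expression Fφ denotes ∅, whereas a negative example denotes a nonempty language. So Fφ is never too general, and therefore:

(∗) *An entry whose expression has the form Fφ is expanded whenever it is rejected.*

[The queue is never exhausted] Let Pᵢ = [φ⋯φ,(i,1)], with i+1 factors φ. Then P₁ is the first entry labelled (1,1). If Pᵢ is the first entry labelled (i,1) and is rejected, then by (∗) it produces Pᵢ₊₁ as the first entry labelled (i+1,1). Thus some Pᵢ is waiting in Q at every call of next.

[Convergence] Suppose there are infinitely many rejections. Each entry has only finitely many ahead of it, so every entry that enters Q is eventually rejected. In particular every Pᵢ is expanded, and so [φφ,(1,k)] enters Q for every k ≥ 1.

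By Lemma 3.1, choose k and E ∈ Ωₖ with |E| = L. Rules 1–4 are the formation rules of Ωₖ. Hence writing out the syntax tree of E from the root, one node at a time, gives φ = F₀ →ₖ F₁ →ₖ ⋯ →ₖ Fₙ = E. It follows that

$$\phi\phi=F_0\phi\ \to_k\ F_1\phi\ \to_k\ \cdots\ \to_k\ F_n\phi\ \to_k\ E\varepsilon .$$

By (∗), each Fⱼφ, when rejected, puts the next member of this chain into Q. So Eε enters Q and is rejected in its turn. This is impossible, because Eε denotes L and is thus correct for all examples.

[Correctness] There are therefore finitely many rejections. Every while loop ends, and from some point on a single hypothesis H is output forever. This H is correct for all examples, so |H| = L by admissibility. □

**Example 3.1**

For L = {aⁿbⁿ : n ≥ 0}, write σ for σ₁ and omit doubled parentheses. The chain in the proof can be taken to be

$$\phi\phi\to(\phi)^\sigma\phi\to(\phi+\phi)^\sigma\phi\to\cdots\to(a\sigma b+\varepsilon)^\sigma\phi\to(a\sigma b+\varepsilon)^\sigma\varepsilon .$$

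The language is empty until the last step, where it becomes L.

**Remarks.**

(1) The printed procedure refers to the first entry labelled (i,1), so it presupposes an order. We have used the order in which [Yo86] lists the rules. The informal description there instead creates δᵢ(φ) when entries labelled (i+1,1) are first produced. For that version the proof works with any order, since it then needs only that each Pᵢ is expanded.

(2) Admissibility is used only in the last sentence of the proof. If the presentation lists just the strings over T with their signs, A₁ still converges, and its final hypothesis satisfies |H| ∩ T* = L.

## 4. Concluding Remarks

The algorithm and the theorem are Yokomori's, and so is the outer argument, which follows a refinement chain through the queue of a divergent run. Lemma 3.1 is Gruska's, and related characterizations are due to McWhirter [Mc71] and Yntema [Yn71]. Its proof above is the familiar elimination of one nonterminal at a time, arranged like the induction of McNaughton and Yamada [MY60] for finite automata. We claim no novelty for it. Passing from E to the equivalent Eε is an instance of the old device of padding.

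What we add is the choice of chain and the use of (∗) for every question about the queue. This removes the monotonicity lemma [Yo86, Lemma 3.1(ii)], the shortest chain and the witness strings. We know of no earlier proof along these lines. Our comparison is with the text of [Yo86]; for [La86] and [Yo87] we have relied on their abstracts and on the account in [Yo86]. Gold's enumeration argument shows that *some* algorithm identifies the context-free languages, but it does not account for the hypotheses that A₁ discards.

The same kind of pruning appears in program synthesis. Lee, So and Oh [LSO16] test a partial regular expression against negative examples by filling its holes with ∅. Johnson, Krishnan, Reps and D'Antoni [JKRD24] derive such pruning in general from monotonic semantics. Monotonicity ensures that no correct completion is lost. Identification in the limit requires only that one correct expression survive.

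Monotonicity is not hidden anywhere in our proof. Suppose that complementation in T* is added to the expressions, with the rule φ → ¬(φ). Then the step ¬(φ) → ¬(ε) shrinks the language, so the monotonicity lemma is false. Given an oracle for the tests, the proof of Theorem 3.1 applies unchanged. It also applies if the algorithm expands only expressions of the form Fφ and discards all other rejected hypotheses. Like the original proof, it gives no bound on efficiency.
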